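# A SHORT CONVERGENCE PROOF FOR THE STOCHASTIC MINIMAX PROCEDURE OF ERMOLIEV, GAIVORONSKI AND NEDEVA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ermoliev, Gaivoronski and Nedeva reduce optimization under moment constraints to a minimax problem with a nonconcave inner maximization, and solve it by combining random search with subgradient steps. We give a short proof of their convergence theorem under its original assumptions: compact sets, a convex outer problem with bounded subgradients, a uniformly positive chance of sampling a nearly maximal point, and vanishing nonsummable steps. One linear inequality gives both convergence in the mean and, under their additional step-size condition, convergence with probability 1. An example shows that this condition cannot be weakened. We also prove the underlying duality theorem for continuous functions on a compact set, with a corrected constraint qualification.

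## 1. INTRODUCTION

Suppose that a decision $x\in X\subset R^n$ has cost $v(x,y)$, and that the distribution $H$ of the parameter $y\in Y\subset R^m$ is known only to lie in the set $K$ of probability measures on $Y$ satisfying

$$Q^k(H)=\int_Y q^k(y)\,\mathrm dH(y)\le 0,\qquad k=1,\dots,l. \tag{1}$$

A cautious decision minimizes the worst expected cost

$$T(x)=\max_{H\in K}\int_Y v(x,y)\,\mathrm dH(y). \tag{2}$$

Ermoliev, Gaivoronski and Nedeva [1] use duality (their Theorem 1) to replace (2) by a finite-dimensional minimax problem. They then show (their Theorem 6) that this problem can be solved without computing the inner maximum: it is enough to compare the current inner point with one random challenger at each step. We take Theorem 6, which completes their approach to (2), as the main theorem of [1]. All comments on [1] refer to the 1983 working paper. Its column-generation algorithms are not considered here.

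The procedure goes back to [2], and we know of no shorter proof of its convergence than the one in [1]. That proof compares the current inner point with all recent samples, extracts a convergent subsequence by contradiction, and controls the excursions between the terms of the subsequence. It then outlines a second such argument for convergence with probability 1. Related pathwise results are known for $\varepsilon$-subgradient methods with vanishing errors [3,4], but in the mean-convergence part of the theorem the errors vanish only in probability. The recent sampled-maximum method of [5] does not retain the previous inner point and minimizes a surrogate objective.

Our proof makes two changes. It follows a single number, the error of the inner maximization, instead of a set of samples. It also bounds the objective gap from below by an affine function of the squared distance to the solution set. The resulting recursion is linear, so it holds equally for sample paths and for expectations. Subsequences, excursions and the second argument are no longer needed.

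Section 2 treats duality. Section 3, which is independent of it, proves the main theorem. Section 4 shows that the step-size condition for convergence with probability 1 is sharp.

## 2. DUALITY RELATIONS

Let $q^0$ be a given function on $Y$, and consider the problem

$$\max\Big\{Q^0(H)=\int_Y q^0\,\mathrm dH \;:\; H\in K\Big\}. \tag{3}$$

Write $q=(q^1,\dots,q^l)$, $Q=(Q^1,\dots,Q^l)$ and $U^+=\{u\in R^l:u\ge0\}$, and set

$$\psi(u)=\max_{y\in Y}\,[q^0(y)-\langle u,q(y)\rangle].$$

Let $Y(u)$ be the set on which this maximum is attained. The dual problem is to minimize $\psi$ on $U^+$.

Theorem 1 of [1] asserts that both problems have solutions if $Y$ is compact, the functions are continuous, and the convex hull of $\{(q^0(y),q(y)):y\in Y\}$ has an interior point. This needs correction. The data $Y=[0,1]$, $q^0(y)=y$, $q^1(y)=y^2$ satisfy these hypotheses, yet $\psi(u)>0=\inf\psi$ for every $u\ge0$. With $q^1(y)=y^2+1$, the set $K$ is empty.

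The corrected statement below is classical; see [6,7] for the general theory. We prove it by the penalty device of McShane [8], using only the fact that the probability measures on a compact subset of $R^m$ form a weakly sequentially compact set.

**Theorem 1.** *Assume that*

1. *$Y$ is compact and $q^0,\dots,q^l$ are continuous.*
2. *$K$ is nonempty.*

*Then*

1. *Problem (3) has a solution, and its optimal value is $\inf_{U^+}\psi$.*
2. *The infimum is attained if some $\bar H\in K$ satisfies all the inequalities (1) strictly.*
3. *If $H^*$ solves (3) and $u^*$ minimizes $\psi$ on $U^+$, then the support of $H^*$ lies in $Y(u^*)$.*

**Proof**

1. Integrating the definition of $\psi$ gives

$$Q^0(H)\le Q^0(H)-\langle u,Q(H)\rangle\le\psi(u),\qquad H\in K,\ u\in U^+. \tag{4}$$

For $j=1,2,\dots$, let $H_j$ maximize $Q^0(H)-\frac j2\|Q(H)_+\|^2$ over all probability measures on $Y$. Here $z_+$ is the componentwise positive part of $z$, which is also the gradient of $\frac12\|z_+\|^2$. Put $u^j=jQ(H_j)_+$. The derivative of the maximized function at $H_j$, in the direction of the unit mass at any $y\in Y$, is nonpositive:

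$$q^0(y)-Q^0(H_j)-\langle u^j,q(y)-Q(H_j)\rangle\le0.$$

Maximizing over $y$ yields

$$\psi(u^j)\le Q^0(H_j)-j\|Q(H_j)_+\|^2.$$

The left side is bounded below by (4), and $Q^0$ is bounded, so $Q(H_j)_+\to0$. A weak limit point $H^*$ of $\{H_j\}$ therefore belongs to $K$ and satisfies $\inf\psi\le Q^0(H^*)$. Together with (4), this proves the first assertion.

2. If $Q^k(\bar H)\le-\sigma<0$ for all $k$, then (4) gives $\psi(u)\ge Q^0(\bar H)+\sigma\sum_k u_k$. The continuous function $\psi$ thus tends to infinity on $U^+$ and attains its minimum.

3. The function $\psi(u^*)-q^0(y)+\langle u^*,q(y)\rangle$ is continuous and nonnegative. Its integral with respect to $H^*$ equals $\langle u^*,Q(H^*)\rangle\le0$, so it vanishes on the support of $H^*$. ∎

**Remark 1.** Suppose that $v$ is continuous, $|v|\le V$, and $\bar H$, $\sigma$ are as in step 2. Take $q^0=v(x,\cdot)$. Then $\psi(0)\le V$, so every minimizer of $\psi$ lies in the compact convex set $U=\{u\in U^+:\sum_k u_k\le2V/\sigma\}$. Minimizing (2) is therefore equivalent to the problem

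$$\min_{(x,u)\in X\times U}\ \max_{y\in Y}\,[v(x,y)-\langle u,q(y)\rangle],$$

which has the form studied next, with $(x,u)$ as the outer variable.

## 3. STOCHASTIC PROCEDURE

Consider the minimization over $X$ of

$$F(x)=\max_{y\in Y}f(x,y).$$

Let $F^*$ be the optimal value and $X^*$ the solution set. For $x\in X$ and $y\in Y$, let $f_x(x,y)$ be a subgradient of $f(\cdot,y)$ relative to $X$:

$$f(z,y)-f(x,y)\ge\langle f_x(x,y),z-x\rangle,\qquad z\in X. \tag{5}$$

Fix $x^0\in X$, $y^0\in Y$, a probability measure $P$ on $Y$, and deterministic step sizes $\rho_s\ge0$. At step $s$, draw $N_s\ge1$ points $y^{s,1},\dots,y^{s,N_s}$ from $P$, independently of the past, and put

$$y^{s+1}\in\arg\max\{f(x^s,y):y\in\{y^s,y^{s,1},\dots,y^{s,N_s}\}\},$$

$$x^{s+1}=\pi[x^s-\rho_sf_x(x^s,y^{s+1})],$$

where $\pi$ is the projection onto $X$. Ties and subgradients are chosen measurably. As in [1], define

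$$\gamma(\varepsilon)=\inf_{x\in X}P\{y:f(x,y)\ge F(x)-\varepsilon\},\qquad
\tau(s,\varepsilon)=\max\Big\{t\le s:\sum_{k=s-t}^{s-1}\rho_k\le\varepsilon\Big\}.$$

**Theorem 2** (Theorem 6 of [1]). *Assume that*

1. *$X\subset R^n$ is convex and compact, and $Y\subset R^m$ is compact.*
2. *$f$ is continuous, convex in $x$, and $\|f_x(x,y)\|\le C$ on $X\times Y$.*
3. *$\gamma(\varepsilon)>0$ for every $\varepsilon>0$.*
4. *$\rho_s\to0$ and $\sum_s\rho_s=\infty$.*

*Then $E\operatorname{dist}(x^s,X^*)\to0$. If, in addition,*

$$\sum_{s=0}^\infty\theta^{\tau(s,\varepsilon)}<\infty\quad\text{for all }\theta\in(0,1)\text{ and all sufficiently small }\varepsilon>0, \tag{6}$$

*then $\operatorname{dist}(x^s,X^*)\to0$ with probability 1.*

**Proof.** Put $w(x)=\operatorname{dist}(x,X^*)^2$ and

$$e_s=F(x^s)-f(x^s,y^{s+1}).$$

The errors $e_s$ are nonnegative and uniformly bounded.

1. We first show that the errors vanish. By (5), the functions $f(\cdot,y)$, and hence $F$, are Lipschitz with constant $C$. Since $\pi$ is nonexpansive, $\|x^{s+1}-x^s\|\le C\rho_s$. The point $y^{s+1}$ is still a candidate at step $s+1$, so

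$$e_{s+1}\le F(x^{s+1})-f(x^{s+1},y^{s+1})\le e_s+2C^2\rho_s.$$

Thus $e_s>(1+2C^2)\varepsilon$ forces $e_k>\varepsilon$ for every $k=s-\tau(s,\varepsilon),\dots,s$. Given the history before step $k$, which determines $x^k$, the new sample $y^{k,1}$ makes $e_k\le\varepsilon$ with probability at least $\gamma(\varepsilon)$. Successive conditioning gives

$$\Pr\{e_s>(1+2C^2)\varepsilon\}\le[1-\gamma(\varepsilon)]^{\tau(s,\varepsilon)+1}. \tag{7}$$

Since $\rho_s\to0$, we have $\tau(s,\varepsilon)\to\infty$. Hence $e_s\to0$ in probability and, by boundedness, $Ee_s\to0$. Under (6), the bounds (7) are summable for each small $\varepsilon$, and the Borel–Cantelli lemma gives $e_s\to0$ with probability 1.

2. Next we derive a linear recursion. Fix $\alpha>0$. There is a constant $c>0$ such that

$$2[F(x)-F^*]\ge c\,[w(x)-\alpha],\qquad x\in X. \tag{8}$$

Indeed, on the compact set $\{w\ge\alpha\}$ the continuous positive function $2(F-F^*)/w$ has a positive lower bound $c$, and elsewhere the right side of (8) is negative.

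Let $z$ be the point of $X^*$ nearest to $x^s$, and let $g=f_x(x^s,y^{s+1})$. By (5),

$$\langle g,x^s-z\rangle\ge f(x^s,y^{s+1})-f(z,y^{s+1})\ge F(x^s)-e_s-F^*.$$

Expanding the square in $w(x^{s+1})\le\|x^s-\rho_sg-z\|^2$ and using (8), we obtain

$$w(x^{s+1})\le w(x^s)-c\rho_s[w(x^s)-\alpha]+\rho_s(2e_s+C^2\rho_s). \tag{9}$$

3. Both conclusions now follow together. Let $(a_s,b_s)$ be either $(Ew(x^s),Ee_s)$, or $(w(x^s),e_s)$ along a path on which $e_s\to0$. In both cases (9) holds for $(a_s,b_s)$, and $b_s\to0$. For all large $s$ we have $c\rho_s\le1$ and $2b_s+C^2\rho_s\le c\alpha$, and therefore

$$a_{s+1}-2\alpha\le(1-c\rho_s)(a_s-2\alpha).$$

The product of the factors $1-c\rho_s$ tends to zero because $\sum_s\rho_s=\infty$. Hence $\limsup a_s\le2\alpha$, and since $\alpha$ is arbitrary, $a_s\to0$. The pathwise case gives the second assertion. The other case gives the first, because $E\operatorname{dist}(x^s,X^*)\le[Ew(x^s)]^{1/2}$. ∎

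**Remark 2.** The window $\tau$, the summation of a geometric tail bound and the expansion of the squared distance come from [1]. Step 3 is the standard treatment of a linear recursive inequality [9, Chapter 2]. The simplification lies in working with $e_s$ alone and in inserting the elementary bound (8) before taking any limit or expectation.

**Remark 3.** The counterpart of (7) in [1] bounds the probability that all recent samples are poor at the current point $x^s$. This requires an extra argument, not given there, because $x^s$ depends on those samples. In step 1 each sample is tested only at the point $x^k$ fixed before it is drawn, so the difficulty does not arise.

## 4. SHARPNESS OF THE STEP-SIZE CONDITION

The following result is not needed for Theorem 2. It shows that, among step sizes satisfying assumption 4, condition (6) describes exactly those for which convergence with probability 1 is guaranteed.

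**Theorem 3.** *Assume that $\rho_s\ge0$, $\rho_s\to0$, $\sum_s\rho_s=\infty$, and that (6) fails. Then there is a problem satisfying assumptions 1–3 of Theorem 2 for which, with $N_s=1$, the distance $\operatorname{dist}(x^s,X^*)$ almost surely does not tend to zero.*

**Proof.** Choose $\varepsilon>0$ and $\theta\in(0,1)$ for which the series in (6) diverges. Take

$$X=[-1,1],\quad Y=\{-1,1\},\quad f(x,y)=xy,\quad f_x(x,y)=y,\quad P\{-1\}=\theta.$$

Then $F(x)=|x|$, $X^*=\{0\}$ and $\gamma\ge\min\{\theta,1-\theta\}$.

1. Starting from an index beyond which $\rho_s\le\varepsilon/4$, divide the indices into consecutive blocks $B_1,B_2,\dots$, ending each block as soon as its step sizes sum to at least $\varepsilon/4$. Each block sum is at most $\varepsilon/2$. If $s\in B_{j+1}$ has $i$ predecessors in its block, then $\tau(s,\varepsilon)\ge|B_j|+i$. Consequently

$$\sum_{s\in B_{j+1}}\theta^{\tau(s,\varepsilon)}\le\frac{\theta^{|B_j|}}{1-\theta},$$

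and so $\sum_j\theta^{|B_j|}=\infty$. The samples in different blocks are independent. By the second Borel–Cantelli lemma, there are almost surely infinitely many blocks in which every sample equals $-1$.

2. Within such a block, once $y^{s+1}=-1$ it keeps this value. The block therefore contains an interval of indices on which $y^{s+1}$ is constant and the step sizes sum to at least $\varepsilon/8$. If $x^s\to0$, the projection is eventually inactive, and $x^s$ moves by at least $\varepsilon/8$ across each sufficiently late interval of this kind. This contradicts convergence. ∎

**Example.** Let $\rho_s=a/(s+1)^b$ with $a>0$ and $0<b\le1$. Then $\tau(s,\varepsilon)\ge\min\{s/2,\ (\varepsilon/a)(s/2)^b\}-1$, so (6) holds.

For $\rho_s=1/\log(s+2)$ we have instead $\tau(s,\varepsilon)\le\varepsilon\log(s+2)$, and the series in (6) diverges whenever $\varepsilon\log(1/\theta)\le1$. With these steps, the iterates for the problem of Theorem 3 converge in the mean but almost surely fail to converge.
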